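# Adaptive stripe analysis: the exact cost of certifying a seismic fragility curve by active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence regions for lognormal fragility parameters describe the best lognormal approximation of a fragility curve, and leave the error of that approximation unknown. We show that active learning can certify this error with no assumption on the true curve, and we determine the first-order cost exactly. The proposed strategy repeats simulations at randomly drawn intensities and, essentially, abandons an intensity once the unbiased estimate of the squared error there turns negative. It returns an $L^2$ confidence ball for the true curve that is valid for every budget $n$. The radius equals the true error up to a factor $1+o(1)$ and a term of order $\sqrt{\log n/n}$. When the true curve $\mu$ is lognormal, the squared radius at level $1-\xi$ is asymptotic to
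$$\sqrt{\frac{2}{\pi e}}\;\mathbb E[\mu(X)(1-\mu(X))]\,\log(1/\xi)\,\frac{\log n}{n}.$$
We prove that no sequential strategy improves this constant. Assuming that the curve is monotone divides it by exactly three. The same constant gives the minimax risk for estimating the squared model error. Designs fixed in advance cannot attain this rate.

## 1. Introduction

A fragility curve $\mu$ gives the failure probability of a structure as a function of a seismic Intensity Measure (IM). It is usually fitted within the lognormal family [2], from costly simulations run either at scattered IM values (cloud analysis) or repeatedly at a few values (multiple stripes analysis) [3]. The adequacy of this family has often been disputed [4].

Gauchy, Feau and Garnier [1] introduced an active learning strategy, IS-AL, with asymptotic confidence ellipsoids for the parameter of the best lognormal approximation. These ellipsoids do not account for the distance between that approximation and $\mu$. In [1] this distance is examined with reference curves built from up to $10^5$ simulations, and it is visible for some IMs. This leaves a basic question: how many simulations does it take to prove that a fitted curve is close to the true one?

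For passive sampling the answers are discouraging. Without assumptions on $\mu$, confidence intervals for it cannot shrink [5]. Over a class of smoothness $s$, the testing rate $n^{-2s/(4s+1)}$ limits the radius of $L^2$ confidence balls, even at a parametric truth [6, 7]. See [8, 9] for binary regression. For Lipschitz curves this rate is $n^{-2/5}$.

Replication changes the problem, since each intensity becomes a coin that can be tossed repeatedly. Replicates are classical in lack-of-fit testing and nested simulation [10], and spreading a budget over several depths is an idea of Levin (see [11]). The closest sequential results concern infinite populations of coins. One biased coin can be found optimally when the bias and its frequency are known [12], and within logarithmic factors when they are not [13]. The frequency of biased coins can be estimated optimally when the gap is known [14]. Means, quantiles and maxima of the population are treated in [15]. To our knowledge, neither the exact logarithmic order nor the constant has been obtained for the mean squared discrepancy.

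This work gives both. The strategy, called Adaptive Stripe Analysis (ASA), borrows the reverse martingale device of Bernoulli factories [16, 17] and applies it to the positive part of a U-statistic. The lower bounds hold for all sequential strategies. They rest on an optimal stopping inequality with a square-root boundary, a type of boundary studied in [18, 19].

Section 2 sets the framework and Section 3 describes ASA. Section 4 states the main results, and Section 5 compares ASA with non-adaptive designs. The proofs are in the appendices.

## 2. Certification of a fragility curve: a statistical framework

### 2.1. General framework

As in [1], $X=\log \mathrm{IM}$ takes values in a compact interval $\mathcal X$ and has a known density $p$. We assume that $p$ is bounded above and away from zero. The label $S\in\{0,1\}$ indicates failure, and $\mu(x)=\mathbb E[S\mid X=x]$. The norm $\|\cdot\|$ is that of $L^2(p)$.

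The lognormal curves are $f_\theta(x)=\Phi((x-\log\alpha)/\beta)$, with $\theta=(\alpha,\beta)$ in a compact set $\Theta\subset(0,\infty)^2$. We consider two classes of true curves: the class $\mathcal M_{\rm all}$ of all measurable maps $\mathcal X\to[0,1]$, and its subclass $\mathcal M_{\rm mon}$ of nondecreasing maps.

A *strategy with budget $n$* runs at most $n$ simulations. It chooses each $X_i$ from the past observations and auxiliary randomness, and receives a fresh Bernoulli label with mean $\mu(X_i)$.

With $G$ a standard Gaussian variable, we write
$$b(f)=\int f(1-f)\,p,\qquad \kappa=\mathbb E(1-G^2)^+=\sqrt{\frac2{\pi e}}\approx0.484,\qquad \ell=\log n .$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Certificates

Fix $\xi\in(0,1)$. A *certificate* is a pair $(\widehat f,R)$ returned by a strategy. It is *honest* over $\mathcal M$ if
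$$\mathbb P_\mu(\|\mu-\widehat f\|\le R)\ge1-\xi\quad\text{for all }\mu\in\mathcal M .$$
Its *size* is $R+\|\widehat f-\mu\|$, which bounds the distance from the truth to every curve that the certificate fails to exclude. In Theorem 2(i) below the second term is negligible, so that size and radius are equivalent.

## 3. Principles of the ASA strategy

### 3.1. Choice of a closing rule

Let $f$ be the curve to be certified. A *stripe* at $x$ is a sequence of labels $S_1,S_2,\dots$ simulated at that intensity. At this point write $u=\mu(x)$, $f=f(x)$, $\Delta=u-f$ and $v=f(1-f)$. Let $k_t=S_1+\dots+S_t$ and $\bar S_t=k_t/t$. For $t\ge2$, the unbiased estimator of $\Delta^2$ is
$$U_t=(\bar S_t-f)^2-\frac{\bar S_t(1-\bar S_t)}{t-1}.$$

To exploit monotonicity we need a variant of integer order $A\ge1$. For $t\ge2A$, let $H_t$ be the average, over all orderings of the first $t$ labels, of
$$1-\prod_{j=1}^A\big(1-(S_{2j-1}-f)(S_{2j}-f)\big).$$
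Then $H_t$ is a function $H_t(k_t)$, it is at most $1$, and its mean is $\psi_A(\Delta)=1-(1-\Delta^2)^A$. For $A=1$ we recover $U_t$.

Set $a_t(k)=H_t(k)^+$ for $t\ge 2A$ and $a_t=1$ for $t<2A$. Let
$$\bar a_t(k)=\tfrac kt\,a_{t-1}(k-1)+\big(1-\tfrac kt\big)a_{t-1}(k).$$
The closing rule is:
$$\text{after the $t$-th label, keep the stripe open with probability } a_t(k_t)/\bar a_t(k_t). \tag{1}$$
The stripe is thus closed whenever $H_t\le0$. For $t>2A$ it stays open whenever $H_t>0$ and neither possible predecessor $H_{t-1}$ is negative. Let $\tau\le\infty$ be the number of labels drawn before closure.

**Proposition 1.** *For all $u,f\in[0,1]$, with an absolute constant $C$:*

*(a) $a_t\le\bar a_t$, and for $t\ge2A$,*
$$\mathbb P(\tau=\infty)=\psi_A(\Delta),\qquad \mathbb P(t<\tau<\infty)=\mathbb E H_t^- ;$$

*(b) $\mathbb E U_t^-\le(\kappa v+Ct^{-1/8})/t$ for $t\ge2$;*

*(c) $\mathbb E|H_t-AU_t|\le C(A/t)^2$ if $t\ge16A$ and $\Delta^2\le1/t$.*

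For $A=1$, a stripe drawn from $p$ therefore survives forever with probability exactly $\|\mu-f\|^2$.

### 3.2. Description of the ASA strategy

Let $\Lambda_\xi(k)$ be the Poisson upper confidence limit [20], that is, the mean for which a Poisson variable is at most $k$ with probability $\xi$. In particular $\Lambda_\xi(0)=\log(1/\xi)$. Given $N>0$ and an order $A(x)$, define for any curve $\nu$
$$\lambda(\nu)=N\int\frac{\psi_{A(x)}(\nu(x)-f(x))}{A(x)}\,p(x)\,dx .$$

**Algorithm 1 (Adaptive Stripe Analysis).**

1. Draw stripe positions from a Poisson process with intensity $Np(x)/A(x)$. All stripes start open.
2. In successive rounds, run one simulation on each open stripe and apply (1). Stop when all stripes are closed or $n$ simulations have been run.
3. Let $K$ be the number of open stripes. Return $f$ and the radius $R$ given below.

For $\mathcal M_{\rm all}$, take $\gamma=1$, $A\equiv1$ and $R=(\Lambda_\xi(K)/N)^{1/2}$.

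For $\mathcal M_{\rm mon}$, take $\gamma=1/3$. Let $A(x)=1$ within distance $1/\ell$ of the ends of $\mathcal X$, and $A(x)=A_n=\max(1,\lfloor n^{2/3}\ell^{-2}\rfloor)$ elsewhere. With $\sup\emptyset=0$, set
$$R=\sup\{\|\nu-f\|:\nu\in\mathcal M_{\rm mon},\ \lambda(\nu)\le\Lambda_\xi(K)\}.$$

In both cases the default intensity is
$$N=\frac{n}{\gamma\kappa\, b(f)\,\ell+2\ell^{3/4}}. \tag{2}$$

## 4. Theoretical results

### 4.1. Validity and accuracy of the certificate

The curve $f$ may come from any method applied to earlier simulations, on which we condition.

**Theorem 1.** *(i) For every $f$, $N$ and $n$, each version of Algorithm 1 is honest over its class.*

*(ii) Use the version for $\mathcal M_{\rm all}$, with (2). For each $\eta>0$ there is $C=C(\eta,\xi)$ such that, for $n$ large enough and all $\mu,f\in\mathcal M_{\rm all}$,*
$$\mathbb P\Big(\big|R-\|\mu-f\|\big|\le\ell^{-1/8}\|\mu-f\|+C\sqrt{\ell/n}\Big)\ge1-\eta .$$

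The radius thus inherits the accuracy of any estimator, down to the scale $\sqrt{\log n/n}$, while coverage holds for every measurable curve.

### 4.2. The smallest honest certificate

**Theorem 2.** *Let $(\mathcal M,\gamma)$ be $(\mathcal M_{\rm all},1)$ or $(\mathcal M_{\rm mon},1/3)$. Let $\theta$ be interior to $\Theta$, and set*
$$(r_n^*)^2=\gamma\sqrt{\frac2{\pi e}}\;b(f_\theta)\,\log(1/\xi)\,\frac{\log n}{n}.$$

*(i) Spend $n_0=\lceil n\ell^{-1/4}\rceil$ simulations on an estimator $\widehat\theta$ whose error is $O_P(n_0^{-1/2})$ when $\mu=f_\theta$. Apply Algorithm 1 to $f_{\widehat\theta}$ with the remaining budget. The certificate is honest over $\mathcal M$. When $\mu=f_\theta$, its size is at most $(1+o_P(1))\,r_n^*$.*

*(ii) Consider any strategies with budget $n$ whose certificates are honest over $\mathcal M$. If their size is at most $r_n$ with probability tending to one when $\mu=f_\theta$, then $\liminf r_n/r_n^*\ge1$.*

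Ordinary least squares and IS-AL both qualify as $\widehat\theta$ [1]. The lower bound holds even for strategies that are told $\theta$.

### 4.3. Estimation of the model error

The same constant appears when the error is large enough to be measured.

**Theorem 3.** *Fix a lognormal curve $f$. Let $\sigma_n\to0$ with $n\sigma_n^2/\log(1/\sigma_n)\to\infty$. Then*
$$\inf_{\widehat g}\ \sup_{\mu\in\mathcal M_{\rm all}:\ \|\mu-f\|\le\sigma_n}\mathbb E_\mu\big(\widehat g-\|\mu-f\|^2\big)^2\ \sim\ \sqrt{\frac2{\pi e}}\;b(f)\,\frac{\sigma_n^2\log(\sigma_n^{-2})}{n},$$
*where the infimum is over all strategies with budget $n$ and all estimators.*

### 4.4. Discussion about the practical use of the certificate

An error of norm $r$ may consist of a discrepancy $\delta$ on a set of probability $r^2/\delta^2$. Each dyadic value of $\delta$ needs its own share of the budget, which explains the logarithm. For $r\approx n^{-1/2}$, the relevant values run from $n^{-1/2}$ to $1$. Monotonicity cuts this range at $n^{-1/3}$, which explains the factor $1/3$.

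Rejecting the lognormal model when $K\ge1$ gives a lack-of-fit test. In the setting of Theorem 2(i), its type I error tends to zero. With $A\equiv1$, it misses a curve at distance $r$ from the family with conditional probability at most $e^{-Nr^2}$, for every $n$.

For $\mathcal M_{\rm all}$, Theorem 1 uses no structure on $\mathcal X$, so it also covers vector-valued IMs. If ground motions can only be generated within narrow IM bins, it applies exactly to the binned curve.

The optimal constants are approached only at a logarithmic speed. Each stripe costs at least two simulations, and this overhead dominates for small budgets. Coverage is unaffected, since it holds for any $N$. We report no numerical experiments.

## 5. Performance of ASA compared to non-adaptive designs

Call a design *non-adaptive* if $X_1,\dots,X_n$ are chosen, possibly at random, before any label is seen. This covers cloud analysis and multiple stripes analysis with any positions and depths.

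**Proposition 2.** *Suppose that non-adaptive certificates are honest over $\mathcal M_{\rm mon}$, and have size at most $r_n$ with probability tending to one at some lognormal curve. Then $\liminf r_n\sqrt n/\log n>0$.*

To reach a given small size, a non-adaptive design therefore needs more simulations than ASA by an unbounded factor, even if it assumes monotonicity and ASA does not.

## 6. Conclusion

Active learning provides finite-sample guarantees on the true fragility curve, whether or not the lognormal model holds. The optimal strategy comes from one identity: a stripe can be kept open with conditional probability equal to the positive part of the unbiased estimate of its squared error. Its first-order cost is governed by the constant $\sqrt{2/(\pi e)}$, which no sequential strategy can improve.

## Appendix A. Proof of Proposition 1

**(a)** By symmetry, for $t>2A$,
$$H_t(k)=\tfrac ktH_{t-1}(k-1)+(1-\tfrac kt)H_{t-1}(k).$$
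Convexity of the positive part gives $a_t\le\bar a_t$. For $t\le2A$ the inequality holds because $\bar a_t=1$.

We claim that $\mathbb P(\tau>t\mid k_t)=a_t(k_t)$, where the labels are defined for all $t$. Assume this at time $t-1$. Given $k_{t-1}$, the label $S_t$ is independent of $\{\tau>t-1\}$. Also $\mathbb P(S_t=1\mid k_t)=k_t/t$. Hence $\mathbb P(\tau>t-1\mid k_t)=\bar a_t(k_t)$, and (1) proves the claim at time $t$.

Thus $\mathbb P(\tau>t)=\psi_A(\Delta)+\mathbb EH_t^-$. The bounded U-statistic $H_t$ converges to $\psi_A(\Delta)\ge0$, so $\mathbb EH_t^-\to0$. This proves (a).

**(b)** If $U_t<0$, then $|\bar S_t-f|\le t^{-1/2}$, and so $t\bar S_t(1-\bar S_t)/(t-1)\le v+2t^{-1/2}$. With the 1-Lipschitz function $\chi(y)=(v-y^2)^+$, this gives
$$tU_t^-\le\chi\big(\sqrt t(\bar S_t-f)\big)+2t^{-1/2}.$$

If $|\Delta|>2t^{-1/4}$, the first term vanishes unless $|\bar S_t-u|\ge t^{-1/4}$. By Chebyshev's inequality its mean is at most $t^{-1/2}$.

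Otherwise we use the $L^1$ Berry–Esseen bound [21]. For i.i.d. centered $Z_i$ of variance $s^2$, the Wasserstein distance between $t^{-1/2}\sum_{i\le t}Z_i$ and $sG$ is at most $\mathbb E|Z_1|^3/(s^2\sqrt t)$. Here this is at most $t^{-1/2}$. Since $|\sqrt{u(1-u)}-\sqrt v|\le|\Delta|^{1/2}$, we get
$$\mathbb E\chi\big(\sqrt t(\bar S_t-f)\big)\le\mathbb E\chi(\sqrt v\,G+\sqrt t\,\Delta)+Ct^{-1/8}.$$
The function $\chi$ and the Gaussian density are both even and unimodal. The last expectation is therefore at most $\mathbb E\chi(\sqrt vG)=\kappa v$.

**(c)** Let $P(z)=\psi_A(z)-Az^2$ and
$$E_k=\binom tk^{-1}\sum_{I\subset\{1,\dots,t\},\,|I|=k}\ \prod_{i\in I}(S_i-u).$$
A polynomial of degree at most $t$ in the Bernoulli mean has a unique symmetric unbiased estimator. Hence
$$H_t-AU_t=\sum_k\frac{P^{(k)}(\Delta)}{k!}E_k .$$
The $E_k$ are orthogonal, with $\mathbb EE_k^2\le4^{-k}(k/t)^k$ for $k\ge1$.

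For complex $z$ we have $|P(z)|\le A^2|z|^4e^{A|z|^2}$. For $k\ge1$, Cauchy's estimate on the circle $|z-\Delta|=\sqrt{k/t}$, where $|z|\le2\sqrt{k/t}$, gives
$$|P^{(k)}(\Delta)|/k!\le16(Ak/t)^2e^{k/4}(t/k)^{k/2}.$$
Also $|P(\Delta)|\le C(A/t)^2$. Therefore
$$\mathbb E(H_t-AU_t)^2\le C(A/t)^4\Big(1+\sum_{k\ge1}k^4(\sqrt e/4)^k\Big). \qquad\square$$

## Appendix B. Proof of Theorem 1

**(i)** Imagine the stripes continued beyond the budget, and let $K_\infty$ count those that never close. By Proposition 1(a), $K_\infty$ is Poisson with mean $\lambda(\mu)$. Hence $\lambda(\mu)\le\Lambda_\xi(K_\infty)$ with probability at least $1-\xi$. Since $K\ge K_\infty$ and $\Lambda_\xi$ is increasing, $\|\mu-f\|\le R$ on this event.

**(ii)** Put $g=\|\mu-f\|^2$, $b=b(f)$ and $M=\lceil N\sqrt\ell\rceil$. For large $n$ we have $M\le n$. For a stripe drawn from $p$, Proposition 1 gives $\mathbb P(t<\tau<\infty)\le C/t$ and
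$$\mathbb E[\tau\wedge M;\tau<\infty]\le\kappa b\ell+C,\qquad\mathbb E[(\tau\wedge M)^2;\tau<\infty]\le CM .$$

Let $Z$ be the total length of the finite stripes. The probability that one of them is longer than $M$ is at most $CN/M$. The sum of their lengths truncated at $M$ is compound Poisson, with mean at most $N(\kappa b\ell+C)$ and variance at most $CNM$. By Chebyshev's inequality and (2), with probability at least $1-C\ell^{-1/2}$,
$$Z\le n-N\ell^{3/4}. \tag{3}$$
If $g=0$, then (3) implies $K=0$.

If $g>0$, let $T=\lfloor\ell^{1/2}/g\rfloor$. By Markov's inequality, $K_\infty\le Ng\ell^{1/4}$ with probability at least $1-\ell^{-1/4}$. When this and (3) hold, the first $T$ rounds cost at most $Z+TK_\infty\le n$, so they are completed. Then $K-K_\infty$ is at most the number of stripes with $T<\tau<\infty$, whose mean is at most $CNg\ell^{-1/2}$.

In both cases, with probability at least $1-C\ell^{-1/4}$,
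$$K_\infty\le K\le K_\infty+Ng\ell^{-1/4}.$$
Chebyshev's inequality for Poisson variables gives $|\sqrt{\Lambda_\xi(k)}-\sqrt k|\le C(\xi)$ for all $k$. We also have $\mathbb E(\sqrt{K_\infty}-\sqrt{Ng})^2\le1$. Dividing by $\sqrt N\ge c\sqrt{n/\ell}$ proves (ii). $\square$

## Appendix C. Proof of the upper bounds in Theorems 2 and 3

### C.1. Theorem 2(i)

Honesty follows from Theorem 1. Since $n_0=o(n)$, we still write $n$ for the remaining budget.

Let $\mu=f_\theta$, $f=f_{\widehat\theta}$ and $M=\lceil N\sqrt\ell\rceil$. Then $\sup(\mu-f)^2=O_P(\ell^{1/4}/n)$ and $M=O(n\ell^{-1/2})$. We may therefore condition on $f$ and assume $\sup(\mu-f)^2\le1/M$.

For a stripe of order $A$ and $16A\le t\le M$, Proposition 1 gives
$$\mathbb P(\tau>t)=\mathbb EH_t^+\le A\Big(\frac1M+\frac{\kappa v+Ct^{-1/8}}t\Big)+C(A/t)^2 .$$
It follows that
$$\mathbb P(\tau>M)\le \frac{CA}M,\qquad\mathbb E(\tau\wedge M)\le A\Big(\kappa v\log\frac MA+C\Big),\qquad\mathbb E(\tau\wedge M)^2\le CAM .$$

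Integrate these bounds against $Np/A$. In the monotone version, $\log(M/A_n)\le\ell/3+C\log\ell$, and the two end zones have probability $O(1/\ell)$. In both versions, the sum of the $\tau\wedge M$ thus has mean at most $N(\gamma\kappa b(f)\ell+C\log\ell)$ and variance at most $CNM$. Some $\tau$ exceeds $M$ with probability $O(\ell^{-1/2})$. By (2), $K=0$ with probability tending to one.

For $\mathcal M_{\rm all}$ this gives $R^2=\log(1/\xi)/N$.

For $\mathcal M_{\rm mon}$, let $\nu$ be nondecreasing with $\lambda(\nu)\le\log(1/\xi)$, and put $d=(A_n\ell)^{-1/2}$. Suppose that $|\nu-f|>d$ at a point outside the end zones. The lognormal curves are uniformly Lipschitz. By monotonicity of $\nu$, we then have $|\nu-f|\ge d/2$ on an adjacent interval of length $cd$, which lies in $\mathcal X$. On this interval $\psi_{A(x)}(\nu-f)/A(x)\ge d^2/8$. Hence $\lambda(\nu)\ge cNd^3\ge c\sqrt\ell$, which is impossible for large $n$.

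So $A_n(\nu-f)^2\le1/\ell$ outside the end zones. This implies $\lambda(\nu)\ge(1-1/\ell)N\|\nu-f\|^2$, and thus $R^2\le(1+o(1))\log(1/\xi)/N$.

Finally, $b(f)\to b(f_\theta)$ in probability and $\|f-\mu\|=o_P(r_n^*)$. $\square$

### C.2. Upper bound in Theorem 3

Write $\sigma=\sigma_n$, $b=b(f)$, $h=\log\sigma^{-2}$, $\eta=h^{-1/4}$ and $g=\|\mu-f\|^2\le\sigma^2$. Set
$$T=\lceil\sqrt h/\sigma^2\rceil,\qquad N=\frac{(1-2\eta)n}{\kappa bh},\qquad N'=\lfloor\eta n/T\rfloor\to\infty .$$

Run stripes of order one, with intensity $Np$, until closure or depth $T$. Let $K_T$ count those with $\tau>T$. It is Poisson with mean $N\,\mathbb EU_T^+$, where the expectation includes $X\sim p$.

Independently, run $N'$ stripes drawn from $p$ to the full depth $T$, and let $B$ be the average of their values $U_T^-$. Then $\widehat g=K_T/N-B$ is unbiased for $g$. Since $U_T^-\le1/T$,
$$\operatorname{Var}\widehat g\le\frac{\sigma^2+1/T}N+\frac1{N'T^2}=(1+o(1))\frac{\kappa b\sigma^2h}n .$$

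By Proposition 1, the cost of the first group has mean at most
$$N(T\sigma^2+\kappa b\log T+C)\le(1-2\eta+Ch^{-1/2})n,$$
and variance at most $CN(T^2\sigma^2+T)\le Cn/\sigma^2$. It exceeds $(1-\eta)n$ with probability at most $C/(\eta^2n\sigma^2)$. In that case we stop at the budget and return $0$. This adds at most $C\sigma^2\sqrt h/n$ to the risk, which is negligible. $\square$

## Appendix D. An optimal stopping inequality

**Lemma 1.** *Let $W$ be a standard Brownian motion in some filtration, and let $\tau$ be a stopping time with finite mean. Put $L_\delta=\cosh(\delta W_\tau)e^{-\delta^2\tau/2}$. For $Q\ge3$,*
$$\int_0^\infty2\delta^{-3}\,\mathbb E(L_\delta-Q)^+\,d\delta\le(1+\eta_Q)\frac{\mathbb E\tau}{\kappa},\qquad\mathbb E(L_\delta\wedge Q-1)^2\le Q\delta^2\,\mathbb E\tau,$$
*where $\eta_Q$ depends only on $Q$ and tends to $0$ as $Q\to\infty$.*

*Proof.* The second inequality follows from $(y\wedge Q-1)^2\le2Q(y-1-\log y)$, together with $\mathbb EL_\delta\le1$ and $-\log L_\delta\le\delta^2\tau/2$.

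For the first, define an even function $w$ by $w=0$ on $[-1,1]$ and
$$w(z)=(z-1)^2+e^{-1/2}\int_1^z(z-s)^2e^{s^2/2}\,ds\qquad(z>1).$$
It is nonnegative and $C^1$, with a locally Lipschitz derivative. On $(1,\infty)$ we have $w'''=2e^{(z^2-1)/2}$. The function $w-zw'/2+w''/2$ therefore has second derivative $(w''''-zw''')/2=0$ there. At $1^+$ its value is $1$ and its derivative is $0$. Thus
$$w-\tfrac z2w'+\tfrac12w''=\mathbf 1_{|z|>1}\quad\text{a.e.}$$
By l'Hôpital's rule, $w(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}$ as $z\to\infty$. In particular $\mathbb Ew(G)<\infty$.

By Itô's formula, $t\,w(W_t/\sqrt t)-t$ is a local supermartingale on $[s,\infty)$ for each $s>0$. Localization and Fatou's lemma give, with $\tau_s=\tau\vee s$,
$$\mathbb E\big[\tau_s\,w(W_{\tau_s}/\sqrt{\tau_s})\big]\le s\,\mathbb Ew(G)+\mathbb E\tau .$$
Letting $s\to0$ and using Fatou's lemma again,
$$\mathbb E\big[\tau\,w(W_\tau/\sqrt\tau);\ \tau>0\big]\le\mathbb E\tau. \tag{4}$$

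On $\{\tau=0\}$ we have $(L_\delta-Q)^+=0$. On $\{\tau>0\}$, the substitution $y=\delta\sqrt\tau$ gives
$$\int_0^\infty2\delta^{-3}(L_\delta-Q)^+d\delta=\tau\,\Gamma_Q\Big(\frac{|W_\tau|}{\sqrt\tau}\Big),\qquad\Gamma_Q(z)=\int_0^\infty2y^{-3}\big(\cosh(yz)e^{-y^2/2}-Q\big)^+dy .$$
The last integrand vanishes unless $yz-y^2/2>\log Q$. This condition forces $z>\sqrt{2\log Q}$, $y>1/z$ and $2\cosh(yz)\le(1+Q^{-2})e^{yz}$. Hence
$$\Gamma_Q(z)\le(1+Q^{-2})\,\mathbf 1_{z>\sqrt{2\log Q}}\;e^{z^2/2}\int_{1/z}^\infty y^{-3}e^{-(y-z)^2/2}\,dy .$$

As $z\to\infty$, the integral is asymptotic to $\sqrt{2\pi}\,z^{-3}$. Indeed, the part $y<z/2$ is at most $z^2e^{-z^2/8}$, and dominated convergence handles the rest. Since $\sqrt{2\pi}/(2e^{-1/2})=1/\kappa$, we obtain $\Gamma_Q\le(1+\eta_Q)w/\kappa$ with $\eta_Q\to0$. Inequality (4) completes the proof. $\square$

## Appendix E. Proof of the lower bounds

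Throughout, $f$ is the fixed lognormal curve and $b=b(f)$. On $\mathcal X$, each of $f$, $1-f$ and $f'$ is bounded away from zero.

### E.1. A prior containing all scales

**Brownian labels.** Let $q(\vartheta,f)$ be the probability that a Brownian motion with drift $\vartheta$ leaves the interval
$$\big(-\sqrt{f/(1-f)},\ \sqrt{(1-f)/f}\big)$$
at its upper end. Writing this interval as $(-a,a')$, we have $q=(e^{2\vartheta a}-1)/(e^{2\vartheta a}-e^{-2\vartheta a'})$. This function is smooth in $(\vartheta,f)$, and
$$q(\vartheta,f)=f+\vartheta\sqrt{f(1-f)}+O(\vartheta^2).$$
The mean exit time is $1$ for $\vartheta=0$, and $1+O(\vartheta)$ in general.

Split $\mathcal X$ into $J$ equal cells. Given drifts $\vartheta_j$ and a function $\zeta:\mathcal X\to[0,1]$, define on cell $j$
$$\mu(x)=f(x)+\zeta(x)\big(q(\vartheta_j,f(x))-f(x)\big). \tag{5}$$

Attach to each cell an independent Brownian motion $W_j$ with drift $\vartheta_j$. A query at $x$ in cell $j$ is answered as follows.

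- With probability $1-\zeta(x)$, return an independent Bernoulli label with mean $f(x)$.
- Otherwise, resume $W_j$ until its increment leaves the above interval, and return $1$ if it leaves at the top.

This Skorokhod embedding reproduces exactly the labels of the curve (5). Let $\tau_j$ be the total time for which $W_j$ is run. It is a stopping time for $W_j$ once the other paths and the auxiliary randomness are included at time zero.

**The prior.** For $0<\delta_0<\delta_1$, let
$$D=\log(\delta_1^2/\delta_0^2),\qquad m(d\delta)=\frac2D\,\delta^{-3}\,\mathbf 1_{[\delta_0,\delta_1]}(\delta)\,d\delta .$$
Then $\int\delta^2dm=1$ and $\int\delta\,dm\le2/(D\delta_0)$. The total mass satisfies $|m|\le1/(D\delta_0^2)$.

Under $\mathbb P_\varepsilon$ the drifts are independent. Each is zero with probability $1-\varepsilon|m|$. Otherwise it is $\pm\delta$, with a fair sign and $\delta\sim m/|m|$. In every application below, $\delta_1\to0$ and $\varepsilon|m|\to0$. In particular $\mathbb P_0$ corresponds to $\mu=f$.

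We use two choices of $\zeta$.

- For $\mathcal M_{\rm all}$, take $\zeta\equiv1$.
- For $\mathcal M_{\rm mon}$, take $J=\lceil n^{1/3}\rceil$ and $\delta_1=1/(J\ell^2)$. On each cell, let $\zeta$ be a trapezoid that vanishes at the endpoints and equals $1$ outside a fraction $1/\ell$ of the cell. Then $\mu$ is continuous and $|\mu'-f'|=O(1/\ell)$, so $\mu$ is increasing for large $n$.

In both cases the cells contribute independently to $\|\mu-f\|^2$, each by at most $C\delta_1^2/J$. Hence
$$\mathbb E_\varepsilon\|\mu-f\|^2=b_n\varepsilon,\qquad b_n\to b,\qquad\operatorname{Var}_\varepsilon\|\mu-f\|^2\le C\delta_1^2\varepsilon/J . \tag{6}$$

**The likelihood.** Reveal to the strategy all the Brownian paths it has used. Let $L_{j,\delta}=\cosh(\delta W_j(\tau_j))e^{-\delta^2\tau_j/2}$. By Girsanov's theorem, the likelihood ratio of $\mathbb P_\varepsilon$ to $\mathbb P_0$ is
$$\prod_j(1+\varepsilon Y_j),\qquad Y_j=\int(L_{j,\delta}-1)\,m(d\delta).$$
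At most $n$ exits are used, so $\tau_j$ is finite under all drifts, and $\mathbb E_0Y_j=0$.

Decompose $Y_j=Y_j'+Y_j''$, where
$$Y_j'=\int(L_{j,\delta}-Q)^+dm\ge0,\qquad Y_j''=\int(L_{j,\delta}\wedge Q-1)\,dm\ge-|m| .$$
Under any law for which $W_j$ is driftless and independent of the other inputs, Lemma 1 and Minkowski's inequality give
$$\mathbb EY_j'\le\frac{(1+\eta_Q)\,\mathbb E\tau_j}{\kappa D},\qquad\mathbb E(Y_j'')^2\le\frac{4Q\,\mathbb E\tau_j}{D^2\delta_0^2}. \tag{7}$$

The function $F(y)=y-\log(1+y)$ satisfies $F'\le1$, and $F(y)\le y^2$ for $y\ge-1/2$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)=\sum_j\mathbb E_0F(\varepsilon Y_j)\le\sum_j\big(\varepsilon\,\mathbb E_0Y_j'+\varepsilon^2\,\mathbb E_0(Y_j'')^2\big). \tag{8}$$

### E.2. Theorem 2(ii)

Suppose that $r_n^2\le(1-2\eta)(r_n^*)^2$ along a subsequence, for some $\eta\in(0,1/2)$. Take
$$\varepsilon=(1-\eta)(r_n^*)^2/b,\qquad\delta_0^2=\varepsilon,\qquad Q=\sqrt D .$$
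For $\mathcal M_{\rm all}$, take $J=n$ and $\delta_1=1/\ell$. For both classes we then have $D\sim\gamma\ell$ and $\delta_1^2/(J\varepsilon)\to0$. By (6), $\|\mu-f\|>r_n$ with prior probability tending to one.

Consider the event $\mathcal A=\{R+\|\widehat f-f\|\le r_n\}$. By assumption $\mathbb P_0(\mathcal A)\to1$. On $\mathcal A$, the certificate excludes every curve farther than $r_n$ from $f$. Honesty thus gives $\mathbb P_\varepsilon(\mathcal A)\le\xi+o(1)$. The data processing inequality yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)\ge\log(1/\xi)-o(1). \tag{9}$$

On the other hand $\sum_j\mathbb E_0\tau_j\le n$. So (7) and (8) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)\le(1+o(1))\frac{n\varepsilon}{\kappa D}+\frac{4n\varepsilon}{D^{3/2}}\longrightarrow(1-\eta)\log(1/\xi).$$
This contradicts (9). $\square$

### E.3. Lower bound in Theorem 3

Keep $\sigma$ and $h$ as in C.2. Take $\zeta\equiv1$, $\delta_0=\sigma$, $\delta_1=1/h$ and $Q=\sqrt h$. Then $D\sim h$, and $b_n$ does not depend on $J$.

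Choose $\rho\to0$ such that $\rho^2n\sigma^2/h\to\infty$. Give $\varepsilon$ a squared-cosine prior density on $[(1-2\rho)\sigma^2/b_n,\ (1-\rho)\sigma^2/b_n]$. The Fisher information of this prior is
$$I_0=O(\rho^{-2}\sigma^{-4})=o\big(n/(\sigma^2h)\big).$$

The score of the experiment is $\sum_jY_j/(1+\varepsilon Y_j)$. As queries proceed, each summand is a bounded $\mathbb P_\varepsilon$-martingale, and each query changes at most one summand. The summands are therefore orthogonal, and the Fisher information is
$$I(\varepsilon)=\sum_j\mathbb E_\varepsilon\frac{Y_j^2}{(1+\varepsilon Y_j)^2}=\sum_j\mathbb E^{(j)}\frac{Y_j^2}{1+\varepsilon Y_j}.$$
Here $\mathbb P^{(j)}$ is $\mathbb P_\varepsilon$ conditioned on $\vartheta_j=0$. Since $\mathbb P_\varepsilon\ge(1-\varepsilon|m|)\mathbb P^{(j)}$,
$$\sum_j\mathbb E^{(j)}\tau_j\le\frac{n(1+O(\delta_1))}{1-\varepsilon|m|}=(1+o(1))n .$$

We have $1+\varepsilon Y_j\ge\frac12+\varepsilon Y_j'$. With $\eta=h^{-1/4}$, this implies
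$$\frac{Y_j^2}{1+\varepsilon Y_j}\le(1+\eta)\frac{Y_j'}\varepsilon+2(1+\eta^{-1})(Y_j'')^2 .$$
By (7), uniformly in $J$ and in $\varepsilon$ on the prior's support,
$$I(\varepsilon)\le(1+o(1))\frac{n}{\kappa\varepsilon h}+O\Big(\frac{n}{\sigma^2h^{5/4}}\Big)=(1+o(1))\frac{nb}{\kappa\sigma^2h}.$$

The van Trees inequality [22] bounds the Bayes quadratic risk for $\varepsilon$ below by $1/(\mathbb EI(\varepsilon)+I_0)$. Every estimator thus satisfies
$$\mathbb E(\widehat g-b_n\varepsilon)^2\ge(1-o(1))\,\kappa b\sigma^2h/n .$$

We may assume $\widehat g\in[0,1]$. Fix $n$ and let $J\to\infty$. By (6), $\|\mu-f\|^2-b_n\varepsilon\to0$ in mean square, and the prior probability that $\|\mu-f\|>\sigma$ tends to zero. The same bound therefore holds for the maximal risk. $\square$

### E.4. Proposition 2

Use the monotone prior with
$$\varepsilon=c_0\ell^2/n,\qquad\delta_0^2=\varepsilon n^{1/6},\qquad Q=n^{1/12},$$
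where $c_0>0$ is a small constant. Then $D\sim\ell/6$.

Condition on the design, and let $t_j$ be the number of queries in cell $j$. This time the paths are not revealed. Let $L_{j,\delta}$ be the likelihood ratio of the labels of cell $j$, averaged over the drifts $\pm\delta$. Inequality (8) still holds, and
$$\mathbb E_0(L_{j,\delta}-1)^2\le e^{Ct_j\delta^2}-1 .$$
Since $(y-Q)^+\le(y-1)^2/Q$ and $\mathbb E_0L_{j,\delta}=1$, we deduce
$$\mathbb E_0(L_{j,\delta}-Q)^+\le\min\Big(1,\frac{e^{Ct_j\delta^2}-1}Q\Big),\qquad\mathbb E_0(L_{j,\delta}\wedge Q-1)^2\le CQt_j\delta^2 .$$

Integrate the first bound against $m$, splitting at $Ct_j\delta^2=\frac12\log Q$. Apply Minkowski's inequality to the second. As $\sum_jt_j\le n$, inequality (8) becomes
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)\le Cn\varepsilon\Big(Q^{-1/2}+\frac1{D\log Q}+\frac{\varepsilon Q}{\delta_0^2}\Big)\le Cc_0+o(1).$$
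Choose $c_0$ so that $Cc_0<\log(1/\xi)$. If $r_n^2\le b\varepsilon/2$ along a subsequence, the argument of E.2 gives (9), a contradiction. $\square$
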